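# Polynomial-Space MAX-SAT with Savings $c^{-o(1)}$ at Clause Density $c$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present deterministic polynomial-space algorithms for MAX-SAT and MAX-$k$-CSP. On an input of length $N$ with $n$ variables they take time $\mathrm{poly}(N)\cdot 2^{n(1-\mu)}$, where

- $\mu=2^{-O(\sqrt{\log c\cdot\log^* c})}$ for MAX-SAT with $cn$ clauses of any width,
- $\mu=2^{-O(k\log^* k)}$ for MAX-$k$-SAT and MAX-$k$-CSP with any number of constraints,
- $\mu=\frac1k\cdot 2^{-O(\sqrt{\log (ck)\cdot\log^* (ck)})}$ for MAX-$k$-CSP with $cn$ constraints.

Both $c\geqslant 2$ and $k$ may grow with $n$. The algorithms accept integer weights written in binary and count the optimal assignments. For MAX-SAT in polynomial space, Chen and Santhanam obtained $\mu=\Omega(1/c)$, and a recent clique-counting algorithm raises this to $\Omega(1/\sqrt c)$. Our improvement concerns growing densities, since subexponential algorithms are now known for constant $c$. In particular, MAX-SAT with polynomially many clauses is solvable in polynomial space and time $\mathrm{poly}(N)\cdot 2^{n-n^{1-o(1)}}$.

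**Keywords:** satisfiability algorithm, polynomial space, MAX-SAT, MAX-$k$-CSP

## 1 Introduction

In the maximum satisfiability problem (MAX-SAT) we are given $m$ clauses over $n$ boolean variables, and we look for an assignment satisfying as many of them as possible. Exhaustive search takes time $\tilde O(2^n)$ and polynomial space, where $\tilde O$ hides a polynomial in the input length. An algorithm with running time $\tilde O(2^{n(1-\mu)})$ is said to have *savings* $\mu$. We study how the savings of a polynomial-space algorithm depends on the density $c=m/n$.

Chen and Santhanam [7] achieved savings $\Omega(1/c)$ in polynomial space and $\Omega(1/\sqrt c)$ in exponential space. Their algorithms fix variables greedily until only clauses of width one, respectively two, remain. Alman, Chan, and Williams [3] reached $\Omega(1/(c^{1/3}\log^{7/3}c))$ with a randomized exponential-space algorithm. Recently, Jabal Ameli, Mohrin, and Nederlof [11] counted 6-cliques in logarithmic space, polynomially faster than brute force. Through the reductions in [19] and [7, Theorem 10], this gives savings $\Omega(1/\sqrt c)$ in polynomial space. We know of no better polynomial-space bound in the literature for large $c$.

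All these bounds lose a fixed power of $c$, and so give nothing when $m$ is a large enough polynomial in $n$. We show that the loss can be made $c^{o(1)}$.

**Theorem 1.** *There is a deterministic polynomial-space algorithm that solves MAX-SAT on $n$ variables and at most $cn$ clauses, for any $c\geqslant 2$, in time $\tilde O(2^{n(1-\mu)})$ with $\mu=2^{-O(\sqrt{\log c\cdot\log^* c})}$.*

All hidden constants in this paper are absolute, so $c$ may depend on $n$. For $m=n^{O(1)}$ the running time is $\tilde O(2^{n-n^{1-o(1)}})$. It remains $\tilde O(2^{n-\sqrt n})$ up to $m=n^{\varepsilon\log n/\log^* n}$, for a small constant $\varepsilon>0$. For large $c$, the savings also exceeds the exponential-space savings of [3, 7].

Greedy restrictions can reduce the width to $h$ while keeping roughly a $c^{-1/h}$ fraction of the variables. We use this with $h$ close to $\sqrt{\log c}$. We therefore need an algorithm for dense instances of growing width whose savings is not much less than $2^{-O(h)}$. This is our main technical result.

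**Theorem 2.** *There is a deterministic polynomial-space algorithm that solves MAX-$k$-CSP on $n$ variables, with any number of constraints, in time $\tilde O(2^{n(1-\mu)})$ with $\mu=2^{-O(k\log^* k)}$.*

We reduce the problem to summing a product of local factors over all assignments. We divide the factors into parts, and let each part see its own rearrangement of the variables, selected by codewords of a linear code. The total over all rearrangements splits into a separate sum for each part. Subtracting the nontrivial rearrangements from this total leaves the sum we want.

The variables are laid out so that, if the factors have arity $h+t$, then each separate sum reduces to arity $t$ and each nontrivial rearrangement reduces to arity $h$. Both are instances of the original problem. The recursion therefore stores no tables and uses no fast matrix multiplication.

Combining Theorem 2 with greedy restrictions gives the following. The corresponding polynomial-space savings in [7] is $\Omega(1/(ck^2))$.

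**Theorem 3.** *There is a deterministic polynomial-space algorithm that solves MAX-$k$-CSP on $n$ variables and at most $cn$ constraints, for any $c\geqslant 2$, in time $\tilde O(2^{n(1-\mu)})$ with $\mu=\frac1k\cdot2^{-O(\sqrt{\log(ck)\cdot\log^*(ck)})}$.*

We prove all three theorems for arbitrary integer weights written in binary, and the algorithms also count the optimal assignments. We do not reach the savings $1/\mathrm{polylog}(c)$ asked for in [7]. The constants are far too large for practical use.

### 1.1 Related work

The Exponential Time Hypothesis was refuted in 2026 [8, 15]. As a consequence, MAX-$k$-SAT with polynomially bounded weights is solvable in time $2^{O(km/\sqrt{\log m})}$ [13]. Polynomial space bounds for algorithms of this kind appear in [20, Appendix A]. For constant or very slowly growing $c$ these results are much stronger than ours, but the bound just quoted beats exhaustive search only for $c=O(\sqrt{\log n})$.

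For $n^d$ clauses, Sakai, Seto, Tamaki, and Teruyama [17] obtained time $2^{n-n^{1/O(d)}}$. Kutzkov [12] gave polynomial-space algorithms for several classes of MAX-2-SAT instances.

For dense instances, Williams [19] obtained constant savings for MAX-2-CSP. Fischer [9] and Alman, Li, Pant, Pratt, and Williams [4] extended this to every fixed arity by refuting the Hyperclique Hypothesis; Chan, Itakura, Ma, and Yu [5] treated arity three. Together with [7, Theorem 10], the algorithms of [4, 9] give savings $\Omega_r(c^{-1/r})$ for every fixed $r$. They use exponential space, and the savings proved in [4] for arity $k$ is $2^{-\Theta(2^k)}$.

Our starting point is taken from [4, 9]. These papers exchange digits of two variables in some of the factors, and evaluate different terms of the resulting signed sum in different orders. Related identities occur in [8, 10, 15]. The closest low-space result is [11], which also expands a clique count into a family of sums and has two procedures for evaluating them. Our contribution is the layout in Lemma 2, which lowers the arity in both kinds of terms, and the recursion in Lemma 3, which controls the dependence on the arity. The reductions around these lemmas adapt known ideas, credited where they are used.

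### 1.2 Organization of the paper

Section 2 contains definitions and a standard lemma on codes. Theorems 2 and 3 are proved in Section 3, and Theorem 1 is derived from them in Section 4. Section 5 lists open questions.

## 2 Preliminaries

### 2.1 MAX-SAT, MAX-$k$-SAT, MAX-$k$-CSP

A *clause* is an OR of literals, and its *width* is the number of its literals. A *$k$-constraint* is a boolean function of at most $k$ named variables, given by a circuit. This covers both clauses and truth tables.

An instance of MAX-SAT is a list of clauses, and an instance of MAX-$k$-CSP is a list of $k$-constraints. MAX-$k$-SAT is their common special case. Every clause or constraint has an integer weight, written in binary. To *solve* an instance is to output the maximum total weight that an assignment can satisfy, an assignment attaining it, and the number of such assignments.

We assume that the input length is at least $n$. Polynomial space means space polynomial in the input length. We write $[n]=\{1,\dots,n\}$ and $x^S=\prod_{i\in S}x_i$. Logarithms are to base 2, and $\log^* z$ is the least $j\geqslant1$ such that $j$ applications of $\log$ bring $z$ to at most 1.

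### 2.2 Linear codes

We use the Gilbert–Varshamov construction.

**Lemma 1.** *For each $\ell\geqslant1$ there is a linear map $E:\mathbb F_2^{\ell}\to\mathbb F_2^{8\ell}$ such that $E(g)$ has at least $2\ell$ ones whenever $g\neq0$. It can be found in time $2^{9\ell}\,\mathrm{poly}(\ell)$ and space $\mathrm{poly}(\ell)$.*

*Proof.* Choose the images of the basis vectors one at a time, each at Hamming distance more than $2\ell$ from the span of the earlier ones. A ball of radius $2\ell$ has at most $2^{8\ell H(1/4)}<2^{7\ell}$ points, where $H$ is the binary entropy. The span has fewer than $2^\ell$ points. So a suitable vector exists, and we find it by testing every vector against every point of the span. □

## 3 MAX-$k$-CSP

### 3.1 Sums of products

A *product instance* has $L$ *blocks* of variables, each consisting of $b$ bits, and a list of *factors* $F_1,\dots,F_M:\mathbb F_2^{Lb}\to\mathbb F_\pi$, where $\pi$ is a prime. Each factor comes with a set of blocks, its *scope*, and depends only on these blocks. The instance has *arity* $h$ if every scope has at most $h$ blocks. Its *value* is

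$$Z=\sum_{x\in\mathbb F_2^{Lb}}\ \prod_{j=1}^M F_j(x).$$

A factor is represented as a circuit composed with an $\mathbb F_2$-affine map. Our recursive calls only discard factors and substitute affine maps, and they never increase the number of variables. Hence every instance in the recursion has size bounded by one fixed polynomial in the size of the first instance.

We measure time in *steps*. A step is a computation whose time is bounded by a fixed polynomial in that size. Preparing a recursive call and accumulating its result are charged to the first step of that call.

An *$(h,L,D)$-scheme* is a deterministic procedure that computes the value of every product instance of arity $h$ with $L$ blocks, whose block length $b$ is a positive multiple of $D$, in at most

$$L\cdot 2^{Lb-b/D}$$

steps.

There is a $(1,2,1)$-scheme. Indeed, with two blocks and arity one, $Z$ is a sum over the first block times a sum over the second, and this takes $2\cdot2^b$ steps. All our other schemes are built from this one by the next lemma.

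**Lemma 2.** *Let $1\leqslant t\leqslant h$, and let $s$ be an integer with $st\geqslant h+t$. From a $(t,L_1,D_1)$-scheme and an $(h,L_2,D_2)$-scheme we obtain an $(h+t,L,D)$-scheme with*

$$L=2s^2L_1L_2,\qquad D=8s^2L_1D_1D_2 .$$

*Apart from its calls to the two given schemes, it uses polynomial space.*

*Proof.* Note that $s\geqslant2$. Consider an instance of arity $h+t$ with $L$ blocks of length $b$, where $D$ divides $b$. Put

$$n=Lb,\qquad Y=sL_1,\qquad w=sYD_2,\qquad \ell=\frac{b}{8w}.$$

Since $D=8wD_1$, the number $\ell$ is a positive multiple of $D_1$, and $\ell/D_1=b/D$. Let $E$ be the code from Lemma 1.

*The layout.* Index the $L$ blocks by the tuples

$$(y,a,\sigma,i)\in[Y]\times[s]\times\{\text{left},\text{right}\}\times[L_2].$$

The blocks with a given $y$ form a *row*, and those with a given $(y,a)$ form a *cell*. Thus a cell has $L_2$ left blocks and $L_2$ right blocks. Divide the rows into $s$ *bands* of $L_1$ rows each. Regard each block as $8\ell$ *digits* of $w$ bits. The first $\ell$ bits of block $(y,1,\text{left},1)$ are the *control bits* of row $y$.

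*A group action.* Let $\Gamma=(\mathbb F_2^\ell)^Y$. For $g=(g_1,\dots,g_Y)\in\Gamma$ and $x\in\mathbb F_2^n$, obtain $g\cdot x$ from $x$ by doing the following in every row $y$.

1. Add $g_y$ to the control bits.
2. For every $j$ with $E(g_y)_j=1$, every $a\geqslant2$ and every $i$, exchange digit $j$ of block $(y,a,\text{left},i)$ with digit $j$ of block $(y,a,\text{right},i)$.

The exchanges involve disjoint pairs of digits and avoid the control bits. As $E$ is linear, $g\cdot(g'\cdot x)=(g+g')\cdot x$.

Let $X_0$ be the set of the $2^{n-Y\ell}$ assignments whose control bits are all zero. Every assignment equals $g\cdot x$ for exactly one pair $(g,x)\in\Gamma\times X_0$, because its control bits determine $g$. Also, $g\cdot x$ is affine in $x$ for fixed $g$, and affine in $g$ for fixed $x$.

*Dividing the factors.* We distribute the factors among parts $1,\dots,s$. Call a factor *heavy* for the cell $(y,a)$, where $a\geqslant2$, if its scope has more than $h$ blocks in that cell. A factor is heavy for at most one cell, since $2(h+1)>h+t$.

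- A factor that is heavy for $(y,a)$ goes to part $a$ if its scope contains more than $h$ left blocks of that cell. Otherwise it goes to part 1.
- Any other factor goes to a part $a$ such that its scope meets at most $t$ rows of band $a$. Such a band exists, because the scope meets at most $h+t\leqslant st$ rows.

**Claim.**

(i) *The scope of a factor in part $a$ meets at most $t$ rows of band $a$.*

(ii) *Fix a cell $(y,a)$ with $a\geqslant2$. A scope in part 1 contains at most $h$ left blocks of this cell. A scope in part $a$ contains at most $h$ right blocks of it. A scope in any other part contains at most $h$ blocks of it in total.*

*Proof of the claim.* A heavy factor has at least $h+1$ blocks in one row and at most $t-1$ further blocks. So it meets at most $t$ rows altogether. For the other factors, (i) holds by construction.

Statement (ii) is immediate for a factor that is not heavy for $(y,a)$. A factor that is heavy for $(y,a)$ lies in part 1 or part $a$. In the first case it has at most $h$ left blocks in the cell. In the second case it has at least $h+1$ left blocks there, and hence at most $t-1\leqslant h$ right blocks. □

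*The identity.* Let $P_a$ be the product of the factors in part $a$, and define

$$\Lambda=\sum_{x\in X_0}\ \prod_{a=1}^s\Big(\sum_{g\in\Gamma}P_a(g\cdot x)\Big).$$

For a tuple $\mathbf g=(g^1,\dots,g^s)\in\Gamma^s$ with $g^1=0$, define

$$Z_{\mathbf g}=\sum_{x\in\mathbb F_2^n}\ \prod_{a=1}^sP_a(g^a\cdot x).$$

Expanding the product in $\Lambda$ gives a sum over $x\in X_0$ and $(u^1,\dots,u^s)\in\Gamma^s$. Substitute $x'=u^1\cdot x$ and $g^a=u^a+u^1$. This is a bijection onto the pairs $(x',\mathbf g)$ with $x'\in\mathbb F_2^n$ and $g^1=0$, and it satisfies $u^a\cdot x=g^a\cdot x'$. Hence $\Lambda=\sum_{\mathbf g}Z_{\mathbf g}$. Since $Z_{\mathbf 0}=Z$, we get

$$Z=\Lambda-\sum_{\mathbf g\neq\mathbf 0}Z_{\mathbf g}.\tag{1}$$

*Computing $\Lambda$.* Fix $x\in X_0$ and $a\in[s]$. As a function of $g$, a factor $F(g\cdot x)$ depends only on those $g_y$ for which row $y$ meets the scope of $F$. Enumerate the values of $g_y$ for all rows outside band $a$. By (i), the remaining sum is a product instance of arity $t$, whose $L_1$ blocks are the vectors $g_y$ in band $a$. These have length $\ell$, a multiple of $D_1$, so the first scheme applies. The total number of steps for $\Lambda$ is at most

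$$2^{n-Y\ell}\cdot s\cdot 2^{(Y-L_1)\ell}\cdot L_12^{L_1\ell-\ell/D_1}=sL_1\cdot2^{n-b/D}.$$

*Computing $Z_{\mathbf g}$ for $\mathbf g\neq\mathbf 0$.* Choose $a\geqslant2$ and $y$ with $g^a_y\neq0$. Choose a set $J$ of exactly $2\ell$ positions at which $E(g^a_y)$ is 1. For $i\in[L_2]$, let $v_i$ consist of the digits of $x$ at the positions $J$ in block $(y,a,\text{left},i)$. Each $v_i$ has $b'=2\ell w$ bits, and $b'/D_2=2sY\ell$ is an integer. Enumerate all bits of $x$ outside $v_1,\dots,v_{L_2}$.

We check that the remaining sum has arity $h$ in the blocks $v_i$. A factor in part $a'$ is evaluated at $g^{a'}\cdot x$. In this assignment each digit of $v_i$ occurs exactly once, in the $i$-th left block or the $i$-th right block of cell $(y,a)$. If $a'=1$, all these digits are on the left. If $a'=a$, all of them are on the right. For these two parts and for all others, (ii) shows that the factor depends on at most $h$ of the $v_i$. Which ones can be read from its scope.

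So the second scheme applies. There are fewer than $2^{(s-1)Y\ell}$ nonzero tuples $\mathbf g$, and the number of steps for all of them is at most

$$2^{(s-1)Y\ell}\cdot2^{n-L_2b'}\cdot L_22^{L_2b'-2sY\ell}=L_2\cdot2^{n-(s+1)Y\ell}\leqslant L_2\cdot 2^{n-b/D}.$$

*Total cost.* Finding $E$ and dividing the factors takes $2^{9\ell}\leqslant2^{n-b/D}$ steps. As $1+sL_1+L_2\leqslant L$, equation (1) is evaluated within $L\cdot2^{n-b/D}$ steps. Besides the instance and $E$, we store only loop counters, one sub-instance and a constant number of field elements. □

For example, taking $t=h=1$ and $s=2$ gives a $(2,32,64)$-scheme.

### 3.2 Choosing the recursion

Raising the arity by one at a time gives $LD=2^{O(h\log h)}$, and so does doubling it each time. Increments of intermediate size do better.

**Lemma 3.** *For every $h\geqslant1$, at most $2h$ applications of Lemma 2 give a scheme whose arity is between $h$ and $2h$, with $2^h\leqslant L\leqslant2^{O(h)}$ and $D=2^{O(h\log^*h)}$. The list of these applications is computable in time $\mathrm{poly}(h)$.*

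*Proof.* A *round* starts from a $(t,L,D)$-scheme and an integer $r$ with $1\leqslant r\leqslant2^{\lceil\sqrt t\rceil}$. It builds schemes of arities $2t,3t,\dots,rt$ in turn. Each application of Lemma 2 uses $s=r$, takes the starting scheme as its first scheme, and takes the most recent scheme as its second. The result is an $(rt,L',D')$-scheme with

$$L'\leqslant(2r^2L)^r,\qquad D'\leqslant(8r^2LD)^r.$$

Put $\alpha=(\log L)/t$ and $\beta=(\log D)/t$, and similarly $\alpha'=(\log L')/(rt)$ and $\beta'=(\log D')/(rt)$. Since $3+2\log r\leqslant7\sqrt t$, we have

$$\alpha'\leqslant\alpha+\frac7{\sqrt t},\qquad\beta'\leqslant\beta+\alpha+7.$$

Define $t_0=1$ and $t_{i+1}=t_i\cdot2^{\lceil\sqrt{t_i}\rceil}$, and let $j$ be the largest index with $t_j\leqslant h$. Starting from the $(1,2,1)$-scheme, perform $j$ rounds to reach arity $t_j$. Then perform one more round with $r=\lceil h/t_j\rceil$, which is allowed because $h<t_{j+1}$. The final arity is between $h$ and $2h$. Every application raises the arity, so there are at most $2h$ of them.

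Initially $\alpha=1$ and $\beta=0$. Since $t_i\geqslant2^i$, at all times

$$\alpha\leqslant1+7\sum_{i\geqslant0}2^{-i/2}<25 .$$

Thus $\beta$ grows by at most 32 per round. Once $t_i$ exceeds an absolute constant we have $t_{i+1}\geqslant t_i^2$, and hence $t_{i+2}\geqslant2^{t_i}$. So $j=O(\log^*h)$, which gives the upper bounds on $L$ and $D$. The lower bound on $L$ holds for the initial scheme and is preserved by Lemma 2, because $L\geqslant L_1L_2$. □

Let $K_h=LD$ for this scheme, so that $2^h\leqslant K_h\leqslant2^{O(h\log^*h)}$.

**Lemma 4.** *Let $F_1,\dots,F_M:\{0,1\}^n\to\mathbb F_\pi$ be given by circuits, each reading at most $h$ variables, and let $n\geqslant K_h$. Then $\sum_x\prod_jF_j(x)$ can be computed deterministically in time $\tilde O(2^{n-n/K_h})$ and polynomial space. The polynomials do not depend on $h$.*

*Proof.* Form $L$ blocks of length $b=D\lfloor n/K_h\rfloor$, and enumerate the remaining variables. Each factor depends on at most $h$ blocks, so the scheme of Lemma 3 applies. The total number of steps is at most $L\cdot2^{n-\lfloor n/K_h\rfloor}$, and $L\leqslant n$. The arity drops at every recursive call. So the recursion has depth at most $2h\leqslant n$, and each level uses space bounded by the same polynomial. □

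### 3.3 A polynomial-space algorithm for dense MAX-$k$-CSP

We next reduce counting the zeros of an integer polynomial to sums of products. To allow large coefficients, we choose small moduli greedily, in the spirit of [6]. We then merge the resulting equations into a sum of squares, as in [1, 2].

**Lemma 5.** *Let $f$ be a multilinear integer polynomial of degree at most $k$ in $n\geqslant K_{2k}$ variables, given as a list of monomials with binary coefficients. The zeros of $f$ in $\{0,1\}^n$ can be counted deterministically in polynomial space and time*

$$\tilde O\big(2^{\,n-n/K_{2k}+Ckn^{3/4}}\big),$$

*where $C\geqslant1$ is an absolute constant.*

*Proof.* Let $T\leqslant(n+1)^k$ be the number of monomials, where the constant term is always counted. Let $A\geqslant1$ be an integer, polynomial in the input length, such that $|f(x)|<2^A$ for all $x$. Put $r=\lfloor\sqrt n\rfloor+1$, and let $\mathcal P$ be the set of the first $A2^r$ primes. The $j$-th prime is at most $(j+1)^2$, so all primes in $\mathcal P$ are at most $P=(A2^r+1)^2$. We never store $\mathcal P$; its members are generated by trial division.

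*Choosing moduli.* For $p_1,\dots,p_i\in\mathcal P$, let $G(p_1,\dots,p_i)$ be the number of $x$ such that every $p_j$ divides $f(x)$. This counts all zeros of $f$, together with some *false* points at which $f(x)\neq0$.

A nonzero value of $f$ has fewer than $A$ prime divisors. By averaging, some $p_{i+1}\in\mathcal P$ keeps at most a $2^{-r}$ fraction of the false points. We find such a prime by minimizing $G(p_1,\dots,p_i,p)$ over $p\in\mathcal P$. After $r$ choices at most $2^{n-r^2}<1$ false points remain, so $G(p_1,\dots,p_r)$ is the answer. This takes $rA2^r$ evaluations of $G$.

*Merging the equations.* To evaluate $G(p_1,\dots,p_i)$, let $f_j$ be $f$ with its coefficients reduced modulo $p_j$ to the range $\{0,\dots,p_j-1\}$. Then $0\leqslant f_j(x)<Tp_j$. For $q\in\{0,\dots,T-1\}^i$ put

$$Q_q(x)=\sum_{j=1}^i\big(f_j(x)-q_jp_j\big)^2 .$$

A point $x$ is counted by $G$ if and only if $Q_q(x)=0$ for some $q$, and this $q$ is then unique. So it suffices to count the zeros of each of at most $T^r$ polynomials $Q_q$. On $\{0,1\}^n$ we can write $Q_q=\sum_Se_Sx^S$ with at most $T^2$ monomials, each of degree at most $2k$. The values of $Q_q$ lie between 0 and $R=rT^2P^2$.

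*Counting the zeros of $Q_q$.* Let $\pi\geqslant R+2$ be a prime. For an integer $0\leqslant v\leqslant R$, the sum $\sum_{\lambda\in\mathbb F_\pi^*}\lambda^v$ equals $-1$ if $v=0$, and 0 otherwise. Hence, in $\mathbb F_\pi$,

$$\#\{x:Q_q(x)=0\}=-\sum_{\lambda\in\mathbb F_\pi^*}\ \sum_{x\in\{0,1\}^n}\ \prod_S\lambda^{e_Sx^S}.$$

Each factor reads at most $2k$ variables, so Lemma 4 evaluates the sum over $x$. We do this for the first $n+1$ primes $\pi\geqslant R+2$, all of which are at most $(R+n+3)^2$. Their product exceeds $2^n$, so Chinese remaindering recovers the count.

Altogether, the number of calls to Lemma 4 is $\tilde O(2^{O(r)}T^r)$, and the remaining work obeys the same bound. Since $r\leqslant2\sqrt n$ and $T\leqslant(n+1)^k$, this is $\tilde O(2^{Ckn^{3/4}})$. All numbers have polynomially many bits, and all loops reuse their space. □

Maximization now follows by scaling; compare [14].

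**Theorem 4 (Theorem 2 restated).** *MAX-$k$-CSP on $n$ variables can be solved deterministically in polynomial space and time $\tilde O(2^{n(1-\mu_k)})$, where $\mu_k=2^{-O(k\log^*k)}$.*

*Proof.* Let $n_0=(2CkK_{2k})^4$ and $\mu_k=1/n_0$. If $n<n_0$, exhaustive search meets the bound. Suppose that $n\geqslant n_0$. Then $Ckn^{3/4}\leqslant n/(2K_{2k})$, so Lemma 5 has savings at least $1/(2K_{2k})\geqslant\mu_k$.

We also have $2^k\leqslant n$. So in polynomial time we can expand the total satisfied weight as a multilinear polynomial $f=\sum_Sa_Sx^S$ of degree at most $k$. Let it have $T$ monomials, and let $B$ be the least positive integer with $|a_S|<2^B$ for all $S$. For $0\leqslant j\leqslant B$ define

$$f^{(j)}=\sum_S\lfloor a_S/2^j\rfloor\, x^S,\qquad M_j=\max_xf^{(j)}(x).$$

The coefficients of $f^{(B)}$ are $0$ or $-1$, and those of $f^{(j)}-2f^{(j+1)}$ are 0 or 1. Therefore

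$$-T\leqslant M_B\leqslant0,\qquad 2M_{j+1}\leqslant M_j\leqslant2M_{j+1}+T .$$

We find $M_B,\dots,M_0$ in this order. For each of the $T+1$ candidates $v$ for $M_j$, we count the zeros of $f^{(j)}-v$ by Lemma 5, and we keep the largest $v$ with a nonzero count. At $j=0$ this gives the optimum and the number of optimal assignments.

To find an optimal assignment, fix the variables one by one so that $f-M_0$ still has a zero. The fixed variables are kept as dummies, so that Lemma 5 continues to apply. In total we make polynomially many calls to that lemma. □

### 3.4 A polynomial-space algorithm for sparse MAX-$k$-CSP

The next lemma is the greedy restriction behind [7, Theorem 7]. We include a proof, since we need it for growing $h$.

**Lemma 6.** *Let $S_1,\dots,S_m\subseteq[n]$ have size at most $k$, where $m\leqslant cn$ and $c\geqslant1$. Let $h\geqslant1$ and $p=\frac1k(2ck)^{-1/h}$. In polynomial time we can find $U\subseteq[n]$ such that $|U|\geqslant pn/2-1$ and $|S_j\cap U|\leqslant h$ for all $j$.*

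*Proof.* Define the measure $\sigma(U)=\sum_j\binom{|S_j\cap U|}{h+1}$. Start with $U=[n]$, so that $\sigma(U)\leqslant cnk^{h+1}$. While $\sigma(U)>0$, delete the element that decreases $\sigma$ the most.

The average decrease over the elements of $U$ is $(h+1)\sigma(U)/|U|$. So a deletion multiplies $\sigma$ by at most

$$1-\frac{h+1}{|U|}\leqslant\Big(1-\frac1{|U|}\Big)^{h+1}.$$

If the process reaches $|U|=\lfloor pn\rfloor$, then at that point $\sigma(U)\leqslant cnk^{h+1}p^{h+1}=pn/2$. Each later deletion decreases $\sigma$ by at least one, so there are at most $pn/2$ of them. □

**Theorem 5 (Theorem 3 restated).** *For $c\geqslant2$, MAX-$k$-CSP on $n$ variables and at most $cn$ constraints can be solved deterministically in polynomial space and time $\tilde O(2^{n(1-\mu)})$, where $\mu=\frac1k\cdot2^{-O(\sqrt{\log(ck)\cdot\log^*(ck)})}$.*

*Proof.* Put $z=2ck$ and $h=\big\lceil\sqrt{\log z/\log^*z}\,\big\rceil$. Apply Lemma 6 to the variable sets of the constraints, and enumerate the variables outside $U$. Each restriction is an instance of MAX-$h$-CSP on $U$, which we solve by Theorem 4. We keep the best value so far, one assignment attaining it, and the number of such assignments.

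The total time is $\tilde O(2^{n-\mu_h|U|})$. Hence we obtain savings

$$\frac{p\mu_h}{2}=\frac1{2k}\cdot2^{-(\log z)/h-O(h\log^*h)}=\frac1k\cdot2^{-O(\sqrt{\log z\cdot\log^*z})}.$$

Since $ck\geqslant2$, this is the stated bound. □

## 4 MAX-SAT and MAX-$k$-SAT

Theorems 4 and 5 already cover MAX-$k$-SAT. For clauses of unbounded width we use Schuler's width reduction [18], which Sakai, Seto, and Tamaki [16] adapted to MAX-SAT. It lowers the width to $O(\log c)$, and the resulting loss is absorbed by our bound.

**Theorem 6 (Theorem 1 restated).** *For $c\geqslant2$, MAX-SAT on $n$ variables and $m\leqslant cn$ clauses can be solved deterministically in polynomial space and time $\tilde O(2^{n(1-\mu)})$, where $\mu=2^{-O(\sqrt{\log c\cdot\log^*c})}$.*

*Proof.* Let $k=\lceil C_0\log c\rceil$ for an absolute constant $C_0$. Let $\nu\leqslant1/2$ be the savings that Theorem 5 guarantees for width $k$ and density $2c$. Then $\nu\geqslant(2ck)^{-O(1)}$, with an exponent independent of $C_0$. So we can fix $C_0$ large enough that, for all $c\geqslant2$,

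$$\xi:=2^{-k/2}\leqslant\frac{\nu}{16c}.\tag{2}$$

For this choice of $k$ we have $\nu=2^{-O(\sqrt{\log c\cdot\log^*c})}$.

*Branching.* We may assume that no clause mentions a variable twice. Besides the weighted clauses we maintain a list of *hard* clauses, initially empty. As long as some weighted clause has width more than $k$, take the first such clause, let $H$ be the OR of its first $k$ literals, and branch as follows.

1. $H$ is true. Remove the clause, record its weight as satisfied, and add $H$ to the hard clauses.
2. $H$ is false. Fix its $k$ variables accordingly and simplify all clauses, recording the weights of those that become satisfied.

Every assignment is consistent with the fixed variables and hard clauses of exactly one leaf. A leaf has at most $m$ clauses, hard ones included, and all have width at most $k$. A leaf reached by $j$ branches of the second kind has $n-jk$ variables.

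There are at most $\binom{m+j}{j}$ such leaves. To see this, note that a path has at most $m$ branches of the first kind, and pad it with more of them at the end until it has exactly $m$. Distinct leaves give distinct padded sequences, since no path to a leaf is a prefix of another.

*Solving the leaves.* Let $W$ be the sum of the absolute values of the input weights. Give every hard clause weight $2W+1$. An assignment satisfying all hard clauses is then better than any assignment that violates one. So we solve the leaf as a weighted instance, and discard it if the returned assignment violates a hard clause. Otherwise we subtract the weight of the hard clauses and add the recorded weight.

We traverse the tree depth first, keeping the best value, an assignment attaining it, and the number of such assignments. The depth is at most $m+n$, so this takes polynomial space.

*Running time.* If $jk\leqslant n/2$, the leaf has density at most $2c$, and Theorem 5 solves it in time $\tilde O(2^{n-jk-\nu n/2})$. If $jk>n/2$, we use exhaustive search over its $2^{n-jk}\leqslant2^{n-n/4-jk/2}$ assignments. In both cases the time is $\tilde O(2^{n-\nu n/2}\xi^j)$.

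For $0\leqslant\xi\leqslant1/2$ we have $(1-\xi)^{-1}\leqslant2^{2\xi}$. Using $m+1\leqslant2cn$ and (2), we get

$$\sum_{j\geqslant0}\binom{m+j}{j}\xi^j=(1-\xi)^{-(m+1)}\leqslant2^{4c\xi n}\leqslant2^{\nu n/4}.$$

The tree has fewer internal nodes than leaves. Hence the total time is $\tilde O(2^{n-\nu n/4})$, and the theorem holds with $\mu=\nu/4$. □

## 5 Open questions

Can savings $1/\mathrm{polylog}(c)$ be achieved in polynomial space? By the arguments of Sections 3.4 and 4, it would suffice to improve Theorem 2 to savings $1/\mathrm{poly}(k)$. Even savings $2^{-k^{1-\varepsilon}}$ in Theorem 2 would lower the exponent $1/2$ on $\log c$ in Theorem 1. No other way of iterating Lemma 2 can achieve this, because every scheme of arity $k$ built from it has at least $2^k$ blocks. A smaller question is whether the $\log^*$ factors can be removed.
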